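# The Value of Small Energy Storage in Transmission Networks with Rough Wind

Claude

*Autonomous unpublished manuscript*

Planning studies find that a small energy storage (ES) system behind a congested line recovers a disproportionate amount of curtailed wind energy. We determine how much it recovers as ES capacity tends to zero and line capacities stay fixed at generic values. Wind is a stationary Gaussian process in continuous time, passed through turbine power curves, with local Hurst index $H$. For lossy ES without power limits, in a radial or meshed flow network, the recovered energy is asymptotically a weighted sum over bottleneck zones of the zone's total ES capacity raised to the power $2H/(1+H)$. For the Kolmogorov spectrum this is a square-root law. A causal rule that watches only the two cheapest cuts of the network matches perfect foresight to leading order. The limiting siting problem is concave and submodular. For $H=1/2$ we find the constant in closed form at every round-trip efficiency. We extend the law to power-limited units whose common duration shrinks with their size, and to lossless units under nondegenerate DC power flow.

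*Key words:* Energy Storage; Wind Energy; Infrastructure Planning; Minimum Cuts; Fractional Brownian Motion

## 1. Introduction

Remote wind farms reach their customers through lines that are too expensive to size for peak output. Some wind energy is therefore curtailed, and ES systems can recover part of it. Qi et al. (2015) plan ES and transmission jointly. Their main insight is that even small ES systems save a great deal, while further capacity loses value quickly.

Making this insight quantitative raises two difficulties. First, a small store earns its value on short time scales. Qi et al. size storage against independent daily outputs and absorb faster fluctuations into a base capacity with a fixed cost, so the value of the first units of capacity lies outside their sizing model. Shortening the period does not give a finite marginal value either. Measured wind power has an approximately Kolmogorov spectrum over several decades of frequency (Apt 2007), and a process that rough crosses a line's capacity infinitely often. Second, stores at different sites interact. A store at a farm can relieve the farm's own line at one moment and a shared line at another.

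In this paper, we ask what a small amount of storage is worth, where it should be placed, and how it should be run. As in Qi et al., energy earns a fixed feed-in tariff and storage has conversion losses. We work in continuous time and allow any connected network.

A heuristic suggests the exponent. Suppose output moves by about $\tau^H$ in time $\tau$. An excursion of that length above the line capacity carries energy $\tau^{1+H}$, so a store of size $S$ works on the time scale $\tau=S^{1/(1+H)}$. Output is within $\tau^H$ of the line capacity for a fraction $\tau^H$ of the time, and the store then recovers power of order $\tau^H$. The product is $S^\gamma$, where
$$\gamma=\frac{2H}{1+H}.$$
Kolmogorov wind has $H=1/3$ and $\gamma=1/2$. Diffusive wind has $H=1/2$ and $\gamma=2/3$.

We make four contributions, under the wind and nondegeneracy assumptions of Section 3. (1) We *derive the leading term of the value of small ES in a network*. It is not additive over sites, because units in the same bottleneck zone pool their capacities. (2) We *give an asymptotically optimal operating rule* for lossy units in a flow network. It uses no forecast and no wind statistics. (3) We *compute the constant exactly for $H=1/2$*, including its dependence on conversion losses. (4) We *reduce the siting and sizing of expensive ES to a concave program*, which is second-order conic when $H=1/3$.

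Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 treat one farm and many farms, respectively. Section 6 gives planning insights and Section 7 concludes. Proofs are in the e-companion that follows the references.

## 2. Literature Review

The closest results concern the marginal value of storage in discrete time. Bitar et al. (2016) show that, for one producer, the marginal value at zero capacity is governed by the expected number of level crossings of the wind. They also identify the greedy policy as optimal. Bose and Bitar (2016) treat lossless storage in a DC network. They express each locational marginal value through nodal prices and bound it by the total variation of those prices. These results give an approximation that is linear in the capacities. For rough wind in continuous time the crossing counts are infinite, and we find the nonlinear term that takes the place of the linear one. Qin et al. (2019) show that the siting objective need not be submodular and give a condition under which it is. Our limiting objective is always submodular.

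Fractional powers arise in other small-parameter problems. Mandjes and Kim (2001) find a square-root effect of small buffers on a many-sources large-deviations rate. Hirth (2026) derives power laws in battery energy for a deterministic load trough. Rogers (2004) explains the exponent $2/3$ for small transaction costs. Autran (2026) obtains the exponent $2H/(1+H)$ for the cost of tracking fractional Brownian motion under proportional adjustment costs, using a rescaled cell problem. That scalar problem shares our scaling, but has no capacity threshold, conversion loss or network.

Our proofs borrow two ideas. Cutting time into blocks and defining a constant through a limiting fractional Brownian motion goes back to Pickands (1969). For $H=1/2$, we use the stable law of Brownian excursion areas (Biane and Yor 1987) and a test function suggested by the exit probabilities of stable processes (Rogozin 1972).

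## 3. Model Settings

A connected undirected network has a load center $0$ and a finite set $N$ of other nodes. The wind farms form a subset $I\subseteq N$. Line $e$ has capacity $C_e>0$. For $A\subseteq N$, let $C(A)$ be the total capacity of the lines with exactly one end in $A$. We write $x(A)=\sum_{v\in A}x_v$ for a vector $x$, and $z^\pm=\max(\pm z,0)$.

**Wind.** Farm $i$ produces $w_i(t)=g_i(X_i(t))$, and $w_v=0$ for $v\notin I$.

**Assumption 1.** *The process $X$ is a centered stationary Gaussian process in $\mathbb R^I$ with continuous paths, and $X(0)$ has a density $f$. For some $H\in(0,1)$ and some positive definite matrix $\Omega$,*
$$\operatorname{Cov}(X(t)-X(0))=t^{2H}(\Omega+o(1))\qquad(t\downarrow0).$$
*Each power curve $g_i$ is continuous. It is continuously differentiable with positive derivative on a compact interval, called its ramp. It equals $0$ below the ramp and the rated power $\bar w_i$ above it.*

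The farms may be correlated and may have long memory. The power curves can absorb a transformation to Weibull wind speeds.

**Storage.** Node $v$ has usable ES capacity $S_v\ge0$, measured in deliverable energy. The round-trip efficiency is $\rho\in(0,1]$. In the notation of Qi et al., $\rho=\alpha\beta$ and usable capacity is $\beta S$. A unit injects power $u_v$, which is negative when it charges. Its level starts at zero and obeys
$$q_v'=\psi(-u_v),\qquad 0\le q_v\le S_v,\qquad\text{where }\psi(z)=\rho z^+-z^-. \tag{1}$$
There is no power limit until Subsection 5.2.

**Dispatch.** Let $M(w,u)$ be the maximum net flow into the load center when the net outflow of each $v\in N$ is at most $w_v+u_v$. Define the value of the cut $A\subseteq N$ by
$$k_A(w)=C(A)+w(N\setminus A).$$
By flow duality,
$$M(w,u)=\min_{A\subseteq N}\,[\,k_A(w)+u(N\setminus A)\,] \tag{2}$$
provided that $(w+u)(Q)+C(Q)\ge0$ for all $Q\subseteq N$. Otherwise no flow is feasible and $M=-\infty$. On a radial network this flow model agrees with DC power flow.

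**Assumption 2.** *Let $F$ be the affine hull of any face of the box $\prod_i[0,\bar w_i]$, including a vertex or the box itself. For distinct $A,B,D$, the solution set of $k_A=k_B$ in $F$ is empty or has codimension one. That of $k_A=k_B=k_D$ is empty or has codimension two.*

This holds for all line capacities outside finitely many hyperplanes (Subsection EC.1.4).

The **value of storage** is the long-run rate of additional delivered energy,
$$V(S)=\sup_u\ \limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t[M(w,u)-M(w,0)]\,dt'.$$
The supremum is over all policies satisfying (1), including those that know the future. We say that a family of policies *attains* a limit for $V$ if the same limit holds for its own gain, with $\liminf$ in place of $\limsup$.

## 4. A Single Wind Farm

### 4.1. The Small-Storage Law

A *greedy store* of capacity $S$, driven by a signal $z(t)$, charges at rate $z^+$ unless it is full and discharges at rate $z^-$ unless it is empty. Let $G_T(z;S)$ be the energy it discharges during $[0,T]$ when it starts empty.

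Let $\xi$ be standard fractional Brownian motion with index $H$, and let $\omega_H$ be its expected range on $[0,1]$. Define
$$\Lambda(T)=\int_{\mathbb R}\mathbb E\,G_T(y+\xi;1)\,dy .$$

**Proposition 1.** *(i) The limit $\kappa=\kappa(H,\rho)=\lim_{T\to\infty}\Lambda(T)/T$ exists and is positive. For every $T>0$,*
$$\frac{\Lambda(T)}T\le\kappa\le\frac{\Lambda(T)}T+2\omega_HT^{H-1}. \tag{3}$$
*(ii) Suppose that one farm satisfying Assumption 1 has a store and a single line of capacity $C\in(0,\bar w)$. Let $f_w$ be the density of its output on $(0,\bar w)$, and let $\sigma=\sqrt\Omega\,g'(g^{-1}(C))$. Then*
$$V(S)\sim\kappa\, f_w(C)\,\sigma^{2/(1+H)}S^\gamma\qquad(S\downarrow0).$$

Besides $H$, the wind enters only through its density and its local volatility at the line capacity. Its behavior over long periods does not affect the leading term.

### 4.2. The Exact Constant for Diffusive Wind

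**Proposition 2.** *Let $a\in(0,1/6]$ solve $\tan(\pi a)=\sqrt3\,\rho^{1/3}/(2+\rho^{1/3})$. Then*
$$\kappa(\tfrac12,\rho)=\frac34\,6^{1/3}\,\frac{\Gamma(a+2/3)}{\Gamma(a)} .$$

**Table 1.** The constant for $H=1/2$.

| Round-trip efficiency $\rho$ | 1 | 0.72 | 0.50 |
|---|---|---|---|
| $\kappa(1/2,\rho)$ | 0.276 | 0.261 | 0.244 |

Qi et al. use $\rho=0.72$ in their numerical example. At a given usable capacity, this 28% conversion loss reduces the value of a small store by only about 5.5%.

## 5. Multiple Wind Farms

### 5.1. Bottleneck Zones and the Two-Cut Rule

A small store earns its value when the minimum cut is changing. For distinct cuts $A$ and $B$, put
$$Z_{AB}=k_A-k_B,\qquad z_{AB}(x)=Z_{AB}(g(x)).$$
The *wall* $W_{AB}$ is the set of $x$, with no coordinate at a ramp endpoint, at which $A$ and $B$ are the only two minimum cuts. On the wall, define
$$\sigma_{AB}=(\nabla z_{AB}^{\top}\Omega\,\nabla z_{AB})^{1/2},\qquad d\mu_{AB}=\frac{f}{|\nabla z_{AB}|}\,d(\text{surface measure}),$$
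and set
$$\nu_{AB}=\int_{W_{AB}}\sigma_{AB}^{2/(1+H)}\,d\mu_{AB}. \tag{4}$$
These finite weights depend only on the network without storage.

Cut values are submodular: $k_{A\cap B}+k_{A\cup B}\le k_A+k_B$. Hence, if there are exactly two minimum cuts, they are nested. When $A\subsetneq B$, we call $R=B\setminus A$ the *bottleneck zone*. The zone has surplus power when $Z_{AB}>0$ and spare export capacity when $Z_{AB}<0$.

**The two-cut rule.** At each instant, find the two cuts of smallest value, breaking ties in a fixed order. Suppose they are nested, say $A\subsetneq B$, and their zone $R$ has $S(R)>0$. Then each unit $v\in R$ acts as a greedy store with signal $(S_v/S(R))Z_{AB}$, and the other units idle. In all other cases every unit idles.

**Proposition 3.** *Under Assumptions 1 and 2, for every $\rho\in(0,1]$ and $s\in\mathbb R_+^N$,*
$$\lim_{\varepsilon\downarrow0}\frac{V(\varepsilon s)}{\varepsilon^\gamma}=\Phi(s):=\kappa(H,\rho)\sum_{A\subsetneq B}\nu_{AB}\;s(B\setminus A)^\gamma . \tag{5}$$
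*The two-cut rule attains this limit.*

Thus foresight has no value to leading order. A unit belongs to different zones at different times, and it contributes its full capacity to each of them. The reason is that switches between zones are rare compared with charge cycles within a zone.

### 5.2. Power Limits

Suppose that all units have the same duration $\delta$, so that $|u_v|\le S_v/\delta$. Write $V_\delta$ for the resulting value. Define $\kappa_d$ in the same way as $\kappa$, but with the signal $y+\xi$ clipped to $[-1/d,1/d]$.

**Proposition 4.** *Let Assumptions 1 and 2 hold. Fix $d>0$ and put $\delta=d\,\varepsilon^{1/(1+H)}$. Then*
$$\lim_{\varepsilon\downarrow0}\frac{V_\delta(\varepsilon s)}{\varepsilon^\gamma}=\sum_{A\subsetneq B}s(B\setminus A)^\gamma\int_{W_{AB}}\sigma_{AB}^{2/(1+H)}\,\kappa_{d/\theta}\,d\mu_{AB},$$
*where $\theta=(s(B\setminus A)/\sigma_{AB})^{1/(1+H)}$ and zones without storage contribute zero. The two-cut rule, with signals clipped to the power limits, attains this limit. Moreover, $\kappa_d\to\kappa$ as $d\downarrow0$, and $\kappa_d$ lies between two positive multiples of $d^{H-1}$ for $d\ge1$.*

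In this scaling, a zone with energy capacity $S$ and power rating $P$ contributes a term of order $\min\{S^\gamma,\;P^{1-H}S^H\}$. The power limit reduces the order of the value once $P$ is much smaller than $S^{\gamma/2}$.

### 5.3. DC Power Flow

We now replace (2) by
$$M(w,u)=\min_{A\in\mathcal A}\,[\,k_A(w)+\lambda_A\cdot u\,]\qquad\text{for all }u\in\mathbb R^N. \tag{6}$$
Here $\mathcal A$ is finite, the functions $k_A$ are affine, and $\lambda_A$ is a vector of nodal prices. A linear dispatch program with $w$ and $u$ in its right-hand side has this form if it is always feasible and bounded. An example is the negative of the DC dispatch cost in Bose and Bitar (2016). Walls and weights are defined by (4) as before.

**Proposition 5.** *Consider model (6) with $\rho=1$, under Assumptions 1 and 2. For every $s\in\mathbb R_+^N$,*
$$\lim_{\varepsilon\downarrow0}\frac{V(\varepsilon s)}{\varepsilon^\gamma}=\Phi(s):=\kappa(H,1)\sum_{\{A,B\}}\nu_{AB}\Big(\sum_v|\lambda_{Av}-\lambda_{Bv}|\,s_v\Big)^\gamma . \tag{7}$$
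*The limit is unchanged if only causal policies are allowed.*

Each unit joins a pool with weight equal to the jump in its nodal price. Setting $\gamma=1$ formally gives an expression of the total-variation type found by Bose and Bitar. For $\gamma<1$, no set of locational marginal values captures this pooling.

## 6. Planning Insights

Let $p>0$ be the value of one unit of $M$, which is the tariff in the flow model. Let $r$ be the cost of usable ES capacity per unit time.

**Proposition 6.** *In the setting of Proposition 3 or Proposition 5, the following hold.*

*(i) $\Phi$ is nondecreasing and concave. For fixed $s$, the set function $J\mapsto\Phi(s\mathbf 1_J)$ is submodular.*

*(ii) Let $\Phi^*=\max_{s\ge0}[p\Phi(s)-s(N)]$. As $r\to\infty$,*
$$\sup_{S\ge0}\,[\,pV(S)-rS(N)\,]=(\Phi^*+o(1))\,r^{-\gamma/(1-\gamma)}.$$
*If $S(r)$ achieves this asymptotic value, then $r^{1/(1-\gamma)}S(r)$ approaches the set of maximizers defining $\Phi^*$.*

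*(iii) In the setting of Proposition 3, every such maximizer has $s(B\setminus A)>0$ whenever $\nu_{AB}>0$.*

Suppose some wall with positive weight exists in the flow model. If energy capacity is the only cost, then **some storage pays at every price**. For Kolmogorov wind, the optimal capacity falls like $r^{-2}$ and the net benefit like $r^{-1}$. By (i), greedy selection of a fixed number of sites with prescribed relative sizes is asymptotically within a factor $1-1/e$ of optimal (Nemhauser et al. 1978).

Consider the two-echelon layout of Qi et al., in which the farms in $I_j$ feed junction $j$. Without storage, the delivered power is
$$\sum_j\min\Big\{C_j,\ \sum_{i\in I_j}\min(w_i,C_i)\Big\}.$$
There are two kinds of wall. On the first, a farm's line is exactly at capacity and its junction's line is slack. On the second, a junction's line is exactly at capacity, and the zone consists of the junction and the set $J$ of its farms whose lines are slack. Hence
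$$\Phi(s)=\kappa\sum_i\nu_i\,s_i^\gamma+\kappa\sum_j\sum_{J\subseteq I_j}\nu_{jJ}\,\big(s_j+s(J)\big)^\gamma .$$
If some $\nu_i$ is positive and there are no fixed installation costs, then (ii) and (iii) show that **equipping only the junctions forgoes a fixed fraction of the net benefit**.

When $H=1/3$, each term of $\Phi$ is represented by a conic constraint $t_R^2\le s(R)$. Adding fixed costs then gives a mixed integer second-order-conic program, the class that Qi et al. use for network design. The number of zones can be exponential in the number of farms.

## 7. Conclusion

Under our wind model, the energy recovered by small storage follows a power law whose exponent is set by the roughness of the wind. In a network, capacities add within bottleneck zones, and the zones' values add across the network. This gives a precise form to the observation that small ES systems save a great deal, and it yields a tractable siting model and a simple operating rule.

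The results are asymptotic and come without an error rate. They are relevant when a charge cycle falls within the time scales on which the wind is rough, and we have not tested them on data. Two questions remain open. One is a closed form for $\kappa(1/3,\rho)$, for which we have only the converging bounds (3). The other is the law for lossy storage under DC power flow, where different units face different price ratios.

---

# E-Companion

Throughout, $c$ denotes a positive constant that may change from line to line. It does not depend on $\varepsilon$ or $T$ unless written $c_T$. We write $\operatorname{osc}z=\max z-\min z$.

## EC.1. Preliminary Results

### EC.1.1. The Greedy Store

Let $z$ be bounded and measurable, and let $S>0$. The level $q$ of the greedy store is the two-sided regulation of $q(0)+\int\psi(z)$ in $[0,S]$ (Harrison 1985, Chapter 2). It is absolutely continuous. Its shortage rate is $\ell=z^-\mathbf 1\{q=0\}$, its discharge rate is $z^--\ell$, and $q'=\psi(z)+\ell$ almost everywhere on $\{q<S\}$. Let $G_T(z;S,q_0)$ be its total discharge when $q(0)=q_0$. For $S=0$ the discharge is zero.

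**Lemma EC.1.** *(i) Let $u$ be integrable, and let $\hat q:[0,T]\to[0,S]$ be absolutely continuous with $\hat q'\le\psi(-u)$. Then*
$$\int_0^T[z^--(z+u)^-]\,dt\le G_T(z;S,q_0)+(\hat q(0)-q_0)^+ .$$
*(ii) We have $G_T(z;S)\le G_T(z;S,q_0)\le G_T(z;S)+q_0$, and $|G_T(z;S)-G_T(\tilde z;S)|\le2\int_0^T|z-\tilde z|\,dt$.*

*(iii) If $z$ is continuous, then $G_T(z;S)\le T\operatorname{osc}z$, and $G_T(z;S)=0$ unless $z$ has a zero.*

*Proof.* The function $\psi$ is nondecreasing and 1-Lipschitz, and $-u\le z+(z+u)^-$. Therefore $\hat q'\le\psi(z)+(z+u)^-$. We claim that, almost everywhere,
$$\frac d{dt}(\hat q-q)^+\le(z+u)^--\ell .$$
On $\{\hat q>q\}$ we have $q<S$, so the claim follows from $q'=\psi(z)+\ell$. On $\{\hat q\le q\}$ the left side vanishes almost everywhere. If also $\ell>0$, then $\hat q=q=0$ and $\psi(z)=-\ell$. Almost everywhere on that set, $0=\hat q'\le(z+u)^--\ell$. This proves the claim, and integration gives (i).

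A greedy store with injection $u$ has $\ell=(z+u)^-$. Applying (i) to the greedy store with another initial level gives the first part of (ii). Applying it to the greedy store driven by $\tilde z$ gives the second part, since the integrand in (i) is 2-Lipschitz in $z$.

For (iii), an initially empty store discharges nothing if $z$ has constant sign. If $z$ has a zero, then $z^-\le\operatorname{osc}z$. □

### EC.1.2. Blocks

This subsection and the next apply to both dispatch models. Fix $L\ge1$. Call a closed time interval a *block*, and classify blocks as follows.

* A block is *quiet* if $\min_Ak_A(w(t))$ has a unique minimizer at each of its times. By continuity, the minimizer is the same throughout.
* A block is *simple for $\{A,B\}$* if $Z_{AB}$ vanishes somewhere in it and, throughout the block,
$$k_D-\min(k_A,k_B)>L|Z_{AB}|\qquad\text{for all }D\notin\{A,B\}. \tag{EC.1}$$
Then $A$ and $B$ are the two cheapest indices throughout, so the pair is unique.
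* All other blocks are *mixed*.

Let $\Delta$ be the maximum of $|w(t)-w(t_{\rm start})|$ over the block.

**Lemma EC.2.** *For a block of length $t_0\le1$,*
$$\mathbb P(\text{not quiet})\le c\,t_0^H,\qquad \mathbb E[\Delta;\text{mixed}]\le c\,t_0^{3H}.$$

*Proof.* By stationarity, take the block to be $[0,t_0]$. Gaussian regression gives
$$X(t)=X(0)+\Pi(t)X(0)+Y(t), \tag{EC.2}$$
where $\Pi(t)=\operatorname{Cov}(X(t)-X(0),X(0))\operatorname{Cov}(X(0))^{-1}$ and the process $Y$ is independent of $X(0)$. By Cauchy–Schwarz, $|\Pi(t)|\le ct^H$. The increments of $Y$ have no larger variance than those of $X$. Kolmogorov's moment criterion therefore shows that each moment of
$$\Upsilon=1+t_0^{-H}\max_{t\le t_0}|Y(t)|$$
is bounded uniformly in $t_0\le1$. Since $g$ is Lipschitz,
$$\Delta\le c\,t_0^H(1+|X(0)|)\,\Upsilon. \tag{EC.3}$$

Next, for $j\in\{0,1\}$ and $\eta>0$, we claim that at time zero
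$$\begin{aligned}\mathbb E\big[(1+|X|)^j;\ |Z_{AB}|\le\eta(1+|X|)\big]&\le c\eta,\\ \mathbb E\big[(1+|X|)^j;\ |Z_{AB}|,|Z_{AD}|\le\eta(1+|X|)\big]&\le c\eta^2 .\end{aligned} \tag{EC.4}$$
Divide $\mathbb R^I$, up to a null set, into open *cells* according to whether each coordinate lies below, in, or above its ramp. The map $g$ sends each cell onto the relative interior of a face of the box.

Suppose first that the one or two affine functions in (EC.4) have linearly independent linear parts on that face. Choose one or two ramp coordinates in which their Jacobian is bounded away from zero, and let $x'$ denote the other coordinates. The chosen coordinates are bounded. For fixed $x'$, those satisfying the constraints have measure at most $c\eta(1+|x'|)$, or at most $c\eta^2(1+|x'|)^2$, respectively. Integrating over $x'$ against the Gaussian bound on $f$ gives the claim.

Otherwise, Assumption 2 says that the functions have no common zero on the affine hull of the face. Their largest absolute value is then bounded below on the cell. The event forces $1+|X|\ge1/(c\eta)$, and Markov's inequality gives the claim.

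In a block that is not quiet, some pair $A,B$ ties for the minimum at some time. Hence $|Z_{AB}|\le c\Delta$ at time zero. If the block is mixed, (EC.1) also fails for some $D$ at some time. This gives $k_D-k_A\le c\Delta$ at time zero. Since $k_D\ge k_A$ at the time of the tie, we get $|Z_{AD}|\le c\Delta$ at time zero. Now condition on $\Upsilon$, apply (EC.3) and (EC.4) with $\eta=ct_0^H\Upsilon$, and sum over the indices. □

### EC.1.3. The Contribution of Simple Blocks

From now on, put
$$\tau=\varepsilon^{1/(1+H)},\qquad h=\tau^H,\qquad\text{so that}\qquad \varepsilon=\tau h,\quad\varepsilon^\gamma=h^2 .$$

**Lemma EC.3.** *Fix distinct $A,B$ and fix $S,T>0$. Write $\sigma=\sigma_{AB}$ and $\theta=(S/\sigma)^{1/(1+H)}$. For the block $[0,\tau T]$,*
$$\lim_{\varepsilon\downarrow0}\frac{\mathbb E[G_{\tau T}(Z_{AB};\varepsilon S);\text{ simple for }\{A,B\}]}{\varepsilon^\gamma\,\tau T}=\Psi_{AB}(T,S),$$
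*where*
$$\Psi_{AB}(T,S)=S^\gamma\int_{W_{AB}}\sigma^{2/(1+H)}\,\frac{\Lambda(T/\theta)}{T/\theta}\,d\mu_{AB}.$$

*Proof.* Write $z=z_{AB}$ and $\zeta(t)=h^{-1}z(X(\tau t))$. Rescaling time and energy, and using Lemma EC.1(iii), the ratio in the statement equals
$$\frac1{hT}\,\mathbb E\big[G_T(\zeta;S);\ \text{(EC.1) holds on the block}\big]. \tag{EC.5}$$

*Step 1: the conditional limit.* We first show that $\Pi(t)=o(t^H)$. Let $\bar X$ be the average of $X$ over $[0,\eta]$. By stationarity, $\operatorname{Cov}(X(t)-X(0),\bar X)=O(t/\eta)$. By Cauchy–Schwarz, $\operatorname{Cov}(X(t)-X(0),X(0)-\bar X)=O(t^H\eta^H)$. Divide by $t^H$, let $t\downarrow0$, and then let $\eta\downarrow0$.

It follows from (EC.2) that, for each vector $b$, the increments of $h^{-1}b\cdot Y(\tau\,\cdot)$ have limiting variance $|t-t'|^{2H}b^\top\Omega b$. These Gaussian processes start at zero and are tight by Kolmogorov's criterion. They therefore converge in $C[0,T]$ to $(b^\top\Omega b)^{1/2}\xi$.

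Now let $x_\varepsilon\to x$, where $x$ lies in an open cell and $z(x_\varepsilon)=hy$. Since $z$ is continuously differentiable near $x$, conditionally on $X(0)=x_\varepsilon$ we have
$$\zeta\Rightarrow y+\sigma(x)\xi .$$
The conditional probability of (EC.1) tends to one if $x\in W_{AB}$. It tends to zero if a third index is strictly cheaper at $x$.

*Step 2: domination.* By (EC.3), $\operatorname{osc}\zeta\le c_T(1+|X(0)|)\Upsilon$. By Lemma EC.1(iii),
$$G_T(\zeta;S)\le T\operatorname{osc}\zeta\cdot\mathbf 1\{|\zeta(0)|\le\operatorname{osc}\zeta\}.$$
Thus $G_T(\zeta;S)$ is conditionally bounded in $L^2$, locally uniformly in $X(0)$. Moreover,
$$\mathbb E[G_T(\zeta;S)\mid X(0)=x]\le\frac{c_T(1+|x|)^3}{1+(z(x)/h)^2}. \tag{EC.6}$$

*Step 3: integration.* If $z$ is constant on a cell, the constant is nonzero by Assumption 2. By (EC.6), such a cell contributes $O(h)$ to (EC.5).

On any other cell, some ramp coordinate $j$ has $|\partial_jz|$ bounded away from zero. Change variables from $x$ to $(y,x_{-j})$, where $y=z(x)/h$. Then
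$$h^{-1}f\,dx=\frac{f}{|\partial_jz|}\,dy\,dx_{-j}.$$
Assumption 2 has two consequences for almost every $x_{-j}$. Zero is not an endpoint of the range of $x_j\mapsto z(x)$ on the ramp, and a root of this function is not a triple tie.

For such $x_{-j}$ and any $y$, Steps 1 and 2 and the continuity in Lemma EC.1(ii) give convergence of the integrand. By (EC.6), it is dominated by $c_T(1+y^2)^{-1}\exp(-|x_{-j}|^2/c)$. On the wall, $d\mu_{AB}=f\,|\partial_jz|^{-1}dx_{-j}$. Hence (EC.5) converges to
$$\frac1T\int_{W_{AB}}\int_{\mathbb R}\mathbb E\,G_T(y+\sigma\xi;S)\,dy\,d\mu_{AB}.$$
Rescale time by $\theta$ and power by $\sigma\theta^H$. By self-similarity, the inner integral equals $S\sigma\theta^H\Lambda(T/\theta)$. Finally, $S\sigma\theta^{H-1}=\sigma^{2/(1+H)}S^\gamma$. □

We set $\Psi_{AB}(T,0)=0$.

### EC.1.4. Assumption 2 Is Generic

In the flow model, $C(A)=\sum_e\chi_{Ae}C_e$, where $\chi_A$ is the incidence vector of the cut. Since the network is connected, the $\chi_A$ are distinct $0$–$1$ vectors. In particular, no three are collinear.

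If the condition on pairs fails, some $Z_{AB}$ vanishes identically on a face. This confines the capacity vector to a hyperplane with normal $\chi_A-\chi_B$.

If only the condition on triples fails, a nontrivial combination of $Z_{AB}$ and $Z_{AD}$ vanishes identically on a face. Its coefficients are determined up to scale by the linear parts, which do not depend on the capacities. The same combination of $\chi_A-\chi_B$ and $\chi_A-\chi_D$ is nonzero, so we again obtain a hyperplane. Only finitely many hyperplanes arise.

## EC.2. Proofs

### EC.2.1. Proof of Proposition 1

By Lemma EC.1(ii), $G_{T+T'}(z;1)\ge G_T(z;1)+G_{T'}(z(T+\cdot);1)$. Lebesgue measure is translation invariant and $\xi$ has stationary increments. Hence $\Lambda$ is superadditive, and $\Lambda(T)/T$ converges to its supremum. This supremum is positive, because the store discharges a positive amount whenever $0<y<-\xi(T)$.

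Split $[0,mT]$ into $m$ blocks of length $T$. In a block containing a zero of the signal, the discharge exceeds that of an initially empty store by at most one. On a maximal run of the other blocks the signal has constant sign. The discharge there is at most one, and it is zero if the run starts at time zero. Every other such run follows a block containing a zero.

The set of $y$ for which $y+\xi$ has a zero in a given block has expected measure $\omega_HT^H$. Therefore
$$\Lambda(mT)\le m\Lambda(T)+2m\,\omega_HT^H .$$
Also $\Lambda(T)<\infty$ by Lemma EC.1(iii). Dividing by $mT$ and letting $m\to\infty$ proves (3).

Part (ii) is the case $N=\{1\}$ of Proposition 3, whose proof uses only part (i). In this case $Z=w-C$, the wall is the point $g^{-1}(C)$, and its $\mu$-measure is $f_w(C)$. □

### EC.2.2. Proof of Proposition 2

Let Brownian motion start at $y$. Let $\mathcal L$ be its local time at zero, normalized as an occupation density, so that $\int\mathbb E_y\mathcal L_T\,dy=T$. Let $\mathbf n^+$ be the Itô measure of positive excursions. Negative excursions have the reflected measure.

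*Step 1: excursion areas.* For $\eta>0$, the Feynman–Kac formula shows that the Laplace transform of the area swept out from $x>0$ until the first zero is
$$\varphi(x)=\frac{\mathrm{Ai}((2\eta)^{1/3}x)}{\mathrm{Ai}(0)}.$$
Since $\mathbf n^+(\max>x)=1/(2x)$, the Markov property at level $x$ and the limit $x\downarrow0$ give
$$\mathbf n^+(1-e^{-\eta\,\mathrm{area}})=-\tfrac12\varphi'(0)=\frac{(6\eta)^{1/3}\,\Gamma(2/3)}{2\,\Gamma(1/3)} .$$
Inverting this transform yields
$$\mathbf n^+(\mathrm{area}>x)=c_0x^{-1/3},\qquad c_0=\frac{6^{1/3}}{2\,\Gamma(1/3)} .$$

*Step 2: a beta identity.* Put $b=1/3-a$. The equation defining $a$ is equivalent to $\sin\pi a=\rho^{1/3}\sin\pi b$. Let $U$ have density proportional to $x^{b-1}(1-x)^{a-1}$ on $(0,1)$.

For $0<q<1$, consider $x^{b-1}(x-q)^{-1/3}(x-1)^{a-1}$ in the upper half-plane, using principal branches. It has integrable singularities and decays like $|x|^{-2}$, so its integral along the real line is zero. It is real outside $[0,1]$. Its phase is $e^{-i\pi(1+b)}$ on $(0,q)$ and $e^{i\pi(a-1)}$ on $(q,1)$. Taking imaginary parts gives
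$$\mathbb E[(q-U)^{-1/3};U<q]=\rho^{1/3}\,\mathbb E[(U-q)^{-1/3};U>q]. \tag{EC.7}$$

*Step 3: a constant gain per unit of local time.* Define $F(q)=\int_0^q\mathbb P(U>x)\,dx$, which takes values in $[0,1]$. Consider the increase, over one excursion, of $F(\text{level})$ plus the cumulative discharge. Starting from level $q$, a positive or negative excursion of area $x$ gives, respectively,
$$\int_q^{\min(1,\,q+\rho x)}\mathbb P(U>x')\,dx'\qquad\text{or}\qquad\int_{(q-x)^+}^q\mathbb P(U\le x')\,dx' .$$
Both are nonnegative. Their total integral against the Itô measure is
$$\begin{aligned}&c_0\rho^{1/3}\int_q^1\frac{\mathbb P(U>x)}{(x-q)^{1/3}}\,dx+c_0\int_0^q\frac{\mathbb P(U\le x)}{(q-x)^{1/3}}\,dx\\&\qquad=\frac{3c_0}2\Big\{\rho^{1/3}\,\mathbb E\big[((U-q)^+)^{2/3}\big]+\mathbb E\big[((q-U)^+)^{2/3}\big]\Big\}.\end{aligned}$$
This expression is absolutely continuous in $q$, and its derivative vanishes by (EC.7). It therefore equals its value at $q=1$, namely
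$$\kappa^*=\frac{3c_0}2\,\mathbb E(1-U)^{2/3}=\frac{3c_0}2\,\frac{\Gamma(1/3)\,\Gamma(a+2/3)}{\Gamma(a)}=\frac34\,6^{1/3}\,\frac{\Gamma(a+2/3)}{\Gamma(a)} .$$

*Step 4: summation.* Sum these increases over the excursions that start by time $T$. By the compensation formula (Revuz and Yor 1999, Chapter XII), the sum has expectation $\kappa^*\mathbb E_y\mathcal L_T$.

The level is absolutely continuous and the Brownian zero set is null, so the increments of $F$ telescope. The sum thus differs from $G_T$ by at most one for $F$, and by at most one for the last excursion. Both the sum and $G_T$ vanish if there is no zero before $T$. Integrating over $y$ gives
$$|\Lambda(T)-\kappa^*T|\le2\,\omega_{1/2}\sqrt T .$$
Hence $\kappa=\kappa^*$. □

### EC.2.3. Proof of Proposition 3

Take $L=1$, and divide time into blocks of length $\tau T\le1$. Put $\lambda_A=\mathbf 1_{N\setminus A}$, and let $\Theta=M(w,u)-M(w,0)$ be the gain rate. By submodularity at the time of the tie, the two cuts of a simple block are nested. Define
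$$\Psi(T)=\sum_{A\subsetneq B}\Psi_{AB}(T,s(B\setminus A)).$$
Proposition 1(i) and dominated convergence give $\Psi(T)\to\Phi(s)$ as $T\to\infty$.

*Upper bound.* Consider any policy. By (1), $u_v\le-q_v'$. Therefore, on every time interval and for every $A$,
$$\int\lambda_A\cdot u\,dt\le c\varepsilon. \tag{EC.8}$$

On a maximal run of quiet blocks, the minimum cut $A$ is fixed and $\Theta\le\lambda_A\cdot u$. The whole run gains at most $c\varepsilon$.

In a mixed block, let $A$ be a minimum cut at its start. Then $\Theta\le c\Delta+\lambda_A\cdot u$, so the block gains at most $c\tau T\Delta+c\varepsilon$.

In a simple block with $A\subsetneq B$, write $R=B\setminus A$ and $Z=Z_{AB}$. Keeping only these two cuts in (2) gives
$$\Theta\le\lambda_B\cdot u+Z^--\big(Z+(\lambda_A-\lambda_B)\cdot u\big)^-, \tag{EC.9}$$
where $(\lambda_A-\lambda_B)\cdot u=u(R)$. Since $\psi$ is superadditive, the pooled level satisfies $q(R)'\le\psi(-u(R))$. By Lemma EC.1(i) and (EC.8), the block gains at most $G_{\tau T}(Z;\varepsilon s(R))+c\varepsilon$.

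The number of quiet runs is at most one plus the number of blocks that are not quiet. An incomplete final block gains a bounded amount. Sum over blocks, take expectations, and use stationarity and Lemma EC.2. This gives
$$V(\varepsilon s)\le\frac1{\tau T}\sum_{A\subsetneq B}\mathbb E\big[G_{\tau T}(Z_{AB};\varepsilon s(B\setminus A));\text{ simple for }\{A,B\}\big]+c\varepsilon(\tau T)^{H-1}+c(\tau T)^{3H}.$$
After division by $\varepsilon^\gamma=h^2$, the last two terms are $cT^{H-1}$ and $cT^{3H}h$. Lemma EC.3 yields
$$\limsup_{\varepsilon\downarrow0}\varepsilon^{-\gamma}V(\varepsilon s)\le\Psi(T)+cT^{H-1}.$$
Now let $T\to\infty$.

*Lower bound.* We first check that the two-cut rule is feasible and that its gain rate always equals its total discharge rate. Let $A\subsetneq B$ be the two cheapest cuts, with $R$ and $Z$ as above.

Suppose $Z<0$. Then $u\ge0$ is supported on $R$ and $u(R)\le|Z|$, so a feasible flow exists. The value of $A$ rises by $u(R)$, and every other cut has value at least $k_B\ge k_A+u(R)$. Hence $\Theta=u(R)$.

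Suppose $Z>0$. Then $u\le0$ is supported on $R$ and $|u(R)|\le Z$. The value of $B$ is unchanged, and every other cut retains value at least $k_A-Z=k_B$. So $B$ still minimizes (2).

To check feasibility in this case, take $Q\subseteq N$ and put $Q'=Q\cap B$. Comparing $B$ with $B\setminus Q'$ gives
$$(w+u)(Q')\ge C(B)-C(B\setminus Q')\ge-C(Q).$$
The last step holds because a line that crosses $B\setminus Q'$ but not $B$ joins $Q'$ to $B\setminus Q$, and hence crosses $Q$. Since $w+u\ge0$ outside $B$, we obtain $(w+u)(Q)+C(Q)\ge0$. Thus (2) applies and $\Theta=0$.

Consequently no block has negative gain. In a simple block, each unit $v\in R$ is a greedy store with capacity $\varepsilon s_v$ and signal $(s_v/s(R))Z$ throughout. By Lemma EC.1(ii) and homogeneity, the units together discharge at least $G_{\tau T}(Z;\varepsilon s(R))$.

By Lemma EC.3, the lower limit of the rule's value divided by $\varepsilon^\gamma$ is at least $\Psi(T)$. The rule does not depend on $T$, so we may let $T\to\infty$. □

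### EC.2.4. Proof of Proposition 4

Write $[z]_P$ for $z$ clipped to $[-P,P]$. If $|u|\le P$, then
$$z^--(z+u)^-=([z]_P)^--([z]_P+u)^- .$$
A zone has $|u(R)|\le P:=\varepsilon s(R)/\delta=h\,s(R)/d$. Hence the upper bound for a simple block holds with $[Z]_P$ in place of $Z$.

Because the units share one duration, clipping each unit's signal amounts to giving it its share of $[Z]_P$. Clipping preserves signs and does not increase magnitudes. So the lower bound also holds with $[Z]_P$.

Clipping is 1-Lipschitz and preserves zeros. The proofs of Proposition 1(i) and Lemma EC.3 therefore apply to clipped signals, and (3) holds for $\kappa_d$ and its associated function $\Lambda_d$. In Lemma EC.3, the signal $\zeta$ is clipped at $s(R)/d$. After power is rescaled by $\sigma\theta^H$, this level becomes $\theta/d$. That proves the limit formula.

As $d\downarrow0$, dominated convergence gives $\Lambda_d(T)\to\Lambda(T)$. Since the error in (3) is uniform in $d$, we get $\kappa_d\to\kappa$.

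The clipped store discharges at most $T/d$, and only if its signal has a zero. Thus $\Lambda_d(T)\le(T/d)\,\omega_HT^H$. Taking $T=d$ in (3) gives $\kappa_d\le3\omega_Hd^{H-1}$.

For the lower bound, let $d\ge1$. Consider the pairs $(y,\xi)$ for which $y+\xi\ge d^H$ on $[0,d/3]$ and $y+\xi\le-d^H$ on $[2d/3,d]$. By self-similarity they have measure $cd^H$, and $c>0$ because $\xi$ has full support among continuous paths starting at zero. For these pairs the store reaches level $\rho/3$ at time $d/3$. It then discharges at least $\rho/3$ by time $d$. Hence $\kappa_d\ge\Lambda_d(d)/d\ge c\,d^{H-1}$. □

### EC.2.5. Proof of Proposition 5

Fix an ordering of each pair $\{A,B\}$. Write $n=\lambda_A-\lambda_B$, $Z=Z_{AB}$ and $S=\sum_v|n_v|s_v$, and let $\Psi(T)=\sum_{\{A,B\}}\Psi_{AB}(T,S)$. As before, $\Psi(T)\to\Phi(s)$.

Define weighted levels by
$$\hat q_v=\begin{cases}n_vq_v,&n_v\ge0,\\ |n_v|(\varepsilon s_v-q_v),&n_v<0.\end{cases}$$
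Since $\rho=1$, each $\hat q_v$ is the level of a lossless store with capacity $\varepsilon|n_v|s_v$ and injection $n_vu_v$. Also $|\int\lambda_D\cdot u\,dt|\le c\varepsilon$ on every interval and for every $D$.

*Upper bound.* Apply Lemma EC.1(i) to $\sum_v\hat q_v$ in (EC.9). The upper bound of Subsection EC.2.3 then holds, with $S$ in place of $s(R)$.

*Lower bound.* Choose $L\ge1$ to exceed $\sum_v|\lambda_{Dv}-\lambda_{D'v}|s_v/S$ for all indices $D,D'$ and all pairs with $S>0$. Use the following causal policy in each block.

Idle until two indices $A,B$ first tie for the minimum. If $S>0$ and (EC.1) holds at that time, run each weighted store with $n_v\ne0$ greedily on the signal $(|n_v|s_v/S)Z$. Stop when the block ends or (EC.1) first fails, and idle for the rest of the block.

While the policy runs, $|u_v|\le s_v|Z|/S$. By (EC.1) and the choice of $L$, no third index attains the minimum in (6). Thus (EC.9) is an equality, and $\Theta$ equals $\lambda_B\cdot u$ plus the total weighted discharge rate.

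It follows that quiet blocks gain zero and mixed blocks gain at least $-c\varepsilon$. In a simple block, the policy runs from the first zero of $Z$ to the end. An initially empty greedy store discharges nothing before that zero. By Lemma EC.1(ii), the block therefore gains at least $G_{\tau T}(Z;\varepsilon S)-c\varepsilon$.

By Lemmas EC.2 and EC.3, the lower limit of this policy's value divided by $\varepsilon^\gamma$ is at least $\Psi(T)-cT^{H-1}$. Since $T$ is arbitrary, the best causal value has the limit (7). □

### EC.2.6. Proof of Proposition 6

(i) Each term of $\Phi$ is a nondecreasing concave function of a linear form with nonnegative coefficients. Such a function is concave, and it is submodular as a function of the set of selected sites.

(ii) The function $V$ is nonnegative and nondecreasing. It is also bounded. To see this, fix one index $A$ and use $\Theta\le k_A(w)-M(w,0)+\lambda_A\cdot u$. The first difference is bounded, and the last term has nonpositive long-run average.

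Together with (5) or (7) at $s=(1,\dots,1)$, these facts give $V(S)\le cS(N)^\gamma$ for all $S$. The functions $s\mapsto\varepsilon^{-\gamma}V(\varepsilon s)$ are monotone and converge pointwise on $\mathbb R_+^N$ to the continuous function $\Phi$. The convergence is therefore uniform on compact sets.

Put $\varepsilon=r^{-1/(1-\gamma)}$ and $S=\varepsilon s$. Then
$$pV(S)-rS(N)=\varepsilon^\gamma\big[\,p\,\varepsilon^{-\gamma}V(\varepsilon s)-s(N)\,\big].$$
The bracket is at most $pc\,s(N)^\gamma-s(N)$, which is below $-1$ outside a fixed compact set. Uniform convergence on that set gives both claims.

(iii) Suppose that $\nu_{AB}>0$ and $s(B\setminus A)=0$. Adding capacity $t$ at a node of $B\setminus A$ raises the objective by at least $p\kappa\nu_{AB}t^\gamma-t$. This is positive for small $t$, so $s$ is not a maximizer. □
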